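# Limits of Budget Search in Contextual Budget Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

A food rescue platform can give each region its own quota of volunteer notifications. Tang, Raman, Fang and Shi model this as Contextual Budget Bandit. They fix an index rule for choosing arms and search over the quotas with Mitosis, a bandit algorithm guided by LP bounds and a simulator. We prove three lower bounds on this search, for their index rule and two-state arms.

First, with $K$ contexts and budget $B$, the reward can be an arbitrary function on at least $B^{K-2}$ allocations while all LP bounds and indices stay fixed. The construction uses about one arm per allocation. Under Gaussian oracle noise, a consistent algorithm with this information must pay a $\log T/\Delta$ regret term for each suboptimal allocation in the set. Second, on a five-context instance with $N$ arms, simulations of length up to $e^{\Omega(N)}$ favor allocations that earn an arbitrarily small fraction of the best reward. Third, even when the instance is known, approximating the best allocation is NP-hard within a polynomial factor. It is PSPACE-hard when arm multiplicities are written in binary. In the large-population limit, no algorithm approximates the best reward within any constant factor, even for a fixed number of contexts.

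Our instances lie in the general model, and not in the food rescue parametrization used in that paper's experiments.

## 1 Introduction

Food rescue platforms rely on volunteers to carry donations, and some regions have far more volunteers than others. Tang et al. [2025] propose to let the number of notifications depend on the region. Their model, Contextual Budget Bandit (CBB), is a restless bandit in which a random context arrives at every step. The planner commits in advance to one budget per context.

Their method has two parts. A linear program ranks the arms, and a second procedure chooses the budgets. The fast choice, COcc, reads the budgets off the LP, and they show that its asymptotic ratio is at most $5/6$. They therefore design Mitosis, which treats each allocation as an arm of an ordinary bandit. It evaluates allocations by simulation and uses LP bounds to avoid trying them all. Given an unbiased simulator, its stated regret is $O(\sum \log T/\Delta)$, summed over the allocations it tries.

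It is natural to hope for more. The rewards of different allocations come from one small model, so a better search might share information among them. A moderately long simulation might supply the unbiased estimates. Failing both, one might compute the reward directly, perhaps from the large-population limit. We show that each of these hopes fails in the general model.

Our contributions are as follows. (1) Budget search contains the unstructured bandit problem on at least $B^{K-2}$ allocations, with LP bounds that reveal nothing. The form of the Mitosis regret bound therefore cannot be improved for algorithms that use only those bounds, the indices and the oracle (Theorem 1, Corollary 1). (2) Simulation can be misleading for exponentially many steps, and optimizing it can lose an arbitrarily large factor (Theorem 2). (3) Per-context budgets can run any counter machine, in a way that no choice of budgets can subvert (Theorem 3). Approximate budget search is thus NP-hard, PSPACE-hard for binary multiplicities, and uncomputable in the limit (Corollary 2).

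## 2 Related Works

**Contextual restless bandits.** Chen and Hou [2024] study restless bandits with a global context and derive an index policy by dual decomposition. Gurushankar [2026] notes that a random context at every step can keep the fluid system from settling at a fixed point. The closest work is Tang et al. [2025]. They remark, without proof, that their branch-and-bound search is NP-hard in the worst case. They also give an example whose limiting distribution they can only compute numerically. We know of no earlier proved lower bound for their budget search.

**Hardness and asymptotics.** Computing an optimal restless bandit policy is PSPACE-hard [Papadimitriou and Tsitsiklis, 1999]. That result concerns which arms to pull. Here that rule is fixed, and only $K$ integers remain to be chosen. Index policies can be asymptotically suboptimal [Weber and Weiss, 1990] and even arbitrarily bad [Ghosh et al., 2022]. Their guarantees rest on a global attractor condition that is usually checked numerically [Gast et al., 2020, 2021].

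**Techniques.** Corollary 1 uses the change of measure of Lai and Robbins [1985]. The jam in Theorem 2 is modeled on bistability in networks with alternative routing [Gibbens et al., 1990]. Saturated linear maps are known to simulate Turing machines [Siegelmann and Sontag, 1995; Blondel et al., 2001]. Storing counters as population sizes is standard in population protocols and reaction networks [Angluin et al., 2008; Soloveichik et al., 2008]. Our additional difficulty is that the optimizer chooses the threshold of every gate, while the gates fire in random order. We use gates that cancel their own thresholds and record any misuse.

## 3 Preliminary Background

A CBB has $N$ arms, each with two states and two actions: idle ($0$) and pull ($1$). At each step a context $k\in[K]$ is drawn independently with probability $f_k$ and observed. Arm $i$ earns $r_i(s,a;k)$ and moves to $s'$ with probability $P_i[s\to s'\mid a,k]$, independently of the other arms. An *allocation* is a vector in
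$$\mathcal B_0=\Big\{\vec B\in\mathbb Z_{\ge0}^K:\ \sum_k f_kB_k\le B\Big\}.$$
It permits at most $B_k$ pulls in context $k$.

The *occupancy-measure LP* maximizes $\sum_{i,s,a,k}\mu_i(s,a;k)\,r_i(s,a;k)$ over probability distributions $\mu_i$, subject to
$$\sum_{a}\mu_i(s',a;k')=f_{k'}\sum_{s,a,k}P_i[s\to s'\mid a,k]\,\mu_i(s,a;k),\qquad \sum_{i,s,k}\mu_i(s,1;k)\le B .$$
We write $\mathrm{LP}$ for its value. We write $\mathrm{LP}(\vec B)$ for its value under the added constraints $\sum_{i,s}\mu_i(s,1;k)=f_kB_k$. The bound used for a region of $\mathcal B_0$ is the maximum of $\mathrm{LP}(\vec B)$ over that region.

**Definition 3.1 (Index policy).** Given an optimal solution $\mu^\star$, the index of arm $i$ in state $s$ and context $k$ is
$$\frac{\mu_i^\star(s,1;k)}{\mu_i^\star(s,0;k)+\mu_i^\star(s,1;k)}\;r_i(s,1;k),$$
taken to be $0$ when $r_i(s,1;k)=0$. In context $k$, the policy with allocation $\vec B$ pulls up to $B_k$ arms of positive index, in decreasing order of index. Ties are broken by arm number. Its long-run average reward is $\mathrm{Reward}(\vec B)$, and
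$$\mathrm{Best}=\max_{\vec B\in\mathcal B_0}\mathrm{Reward}(\vec B).$$

*Budget search* is the problem of finding this maximum. COcc uses the allocation $B_k=\lfloor f_k^{-1}\sum_{i,s}\mu_i^\star(s,1;k)\rfloor$. Let $\mathrm{OPT}$ be the optimal reward over all allocations and all rules for choosing arms. Then $\mathrm{Best}\le\mathrm{OPT}\le\mathrm{LP}$.

A *base instance* consists of types of identical arms, each with an integer *mass*. Its $\rho$-scaled version has $\rho m$ arms for each type of mass $m$, and budget $\rho B$. We call the two states *on* and *off*. Which of them counts as "active" is only a label.

## 4 Lower Bounds for Budget Search

### 4.1 Arbitrary Reward Landscapes and the Regret of Mitosis

Fix integers $K\ge3$ and $B\ge1$, and let the contexts be equally likely. Define
$$\mathcal D=\Big\{\vec c\in\mathcal B_0:\ c_1,\dots,c_{K-1}\ge1,\ c_K=0,\ \sum_kc_k=KB\Big\},\qquad d=|\mathcal D|=\binom{KB-1}{K-2}\ge B^{K-2}.$$
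For comparison, $|\mathcal B_0|\le(e(B+1))^K$.

**Theorem 1.** *Let $0<\varepsilon\le1/4$. For every $\varphi:\mathcal D\to[\varepsilon,1]$ there is a CBB $I_\varphi$ with $KB+d+1$ arms such that:*

1. *$\mathrm{Reward}=\varphi$ on $\mathcal D$, and $0\le\mathrm{Reward}\le\varepsilon$ on $\mathcal B_0\setminus\mathcal D$.*
2. *The transition probabilities, the indices and all values $\mathrm{LP}(\vec B)$ do not depend on $\varphi$.*
3. *On $\mathcal B_0\setminus\mathcal D$, the rewards in $I_\varphi$ and $I_{\varphi'}$ differ by at most $\varepsilon\|\varphi-\varphi'\|_\infty$.*

The proof is in Appendix A. It gives each $\vec c\in\mathcal D$ an arm that stays on for long only under the allocation $\vec c$.

Now consider a search algorithm that knows everything in item 2. In each round it picks an allocation and observes its reward plus independent standard Gaussian noise. Call it *consistent* if its expected regret $R(T)$ is $o(T^a)$ for every $a>0$ on every $I_\varphi$.

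**Corollary 1.** *Take $\varepsilon=1/(4d)$. Let $\varphi:\mathcal D\to[1/2,1)$ have a unique maximizer, and put $\Delta(\vec c)=\max\varphi-\varphi(\vec c)$. On $I_\varphi$, every consistent algorithm satisfies*
$$R(T)\ \ge\ (2-o(1))\sum_{\vec c\in\mathcal D:\ \Delta(\vec c)>0}\frac{\log T}{\Delta(\vec c)} .$$

*Proof.* We use the following standard fact [Lai and Robbins, 1985; Garivier et al., 2019]. Suppose an algorithm is consistent on two unit-variance Gaussian bandits with means $\nu$ and $\nu'$, and the unique best arm of $\nu$ is suboptimal for $\nu'$. Then $\sum_x n_x(\nu_x-\nu'_x)^2\ge(2-o(1))\log T$, where $n_x$ is the expected number of plays of $x$ under $\nu$.

Let $n_{\rm out}$ be the expected number of plays outside $\mathcal D$. For a suboptimal $\vec c$, obtain $\varphi'$ by raising $\varphi(\vec c)$ to $\max\varphi+\zeta$, for a small $\zeta>0$. Apply the fact with items 1 and 3, and let $\zeta\to0$. This gives
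$$\Delta(\vec c)\,n_{\vec c}+\Delta(\vec c)\,\varepsilon^2n_{\rm out}\ \ge\ (2-o(1))\frac{\log T}{\Delta(\vec c)} .$$
Sum over $\vec c$. The coefficient of $n_{\rm out}$ is at most $d\varepsilon^2\le1/4$, and each play outside $\mathcal D$ costs at least $1/4$. The summed left side is therefore at most $R(T)$. ∎

### 4.2 The Simulation Oracle and its Bias

Mitosis assumes an unbiased estimate of $\mathrm{Reward}(\vec B)$, to be supplied by simulation. Let $\mathrm{Sim}_T(\vec B)$ be the expected average reward over the first $T$ steps, starting with every arm active. From now on, $1/\varepsilon\ge10$ is an integer.

**Theorem 2.** *For every such $\varepsilon$ there are a base instance with five contexts and a number $T_0$ with the following property. For all $\rho$ and all $T_0\le T\le e^\rho/2$,*
$$\mathrm{Sim}_T(\vec B)>6\varepsilon\max_{\vec B'}\mathrm{Sim}_T(\vec B')\quad\Longrightarrow\quad \mathrm{Reward}(\vec B)\le2\varepsilon\cdot\mathrm{Best}.$$

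Thus every allocation that looks even moderately good in simulation is poor. We first describe a way to prescribe the index order.

**Definition 4.1 (List instance).** Each context has an ordered list of types. The *prescribed rule* pulls an arm exactly when it is on and its type is in the current list. An arm of type $i$ earns $g_{ik}>0$ in context $k$ if it is treated as prescribed, and $0$ otherwise. The numbers $g_{ik}$ decrease along each list. A type that is alone in a list, and whose transitions ignore the action, may also earn a bonus there when it is on and pulled.

**Lemma 1.** *Suppose that under the prescribed rule each type has a unique stationary distribution, with positive probability of being on. Suppose also that the expected number of pulls is within the budget. Then this rule gives the unique LP optimum, and the index policy pulls on arms in list order. COcc gives each context the expected number of on arms in its list, rounded down.*

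*Proof.* Every feasible $\mu$ has $\sum_{s,a}\mu_i(s,a;k)=f_k$. Apart from the bonus, an arm therefore earns at most $\sum_kf_kg_{ik}$, with equality only under the prescribed rule. That rule also maximizes the bonus and is feasible. Stationarity then determines $\mu^\star$. A listed on arm has index $g_{ik}$ plus any bonus, and every other index is $0$. ∎

**The instance.** Let $H\ge13/\varepsilon$ be a multiple of $4$, and let $B=(H+12)/4$. Contexts $1,\dots,4$ each have probability $f=(1-\delta)/4$. Every other context is *rare* and has probability $\eta$. The rare contexts have total probability
$$\delta\le\frac1{2(H+13)} .$$
For Theorem 2 the only rare context is context $5$. The types are as follows, and a state changes only as stated.

| Type | Mass | Transitions |
|---|---|---|
| $L_j$ ($j=1,2$) | $13$ | In context $j$, pulled on arms go off, and off arms go on with probability $1/104$. In context $3$, unpulled on arms go off. |
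| $M$ | $\Lambda$ | In context $3$, pulled on arms go off, and off arms go on with probability $\varepsilon/(4\Lambda)$. |
| $Q$ | $H$ | On after context $5$, and off after any other context. |
| filler $[m]$ | $m$ | On after every step. |

Each occurrence of a filler is a separate type. Fillers are active when on, and the other types are active when off. The lists of contexts $1,\dots,4$ are
$$1:\ L_2,\,L_1,\,[2];\qquad 2:\ L_1,\,L_2,\,[2];\qquad 3:\ L_1,\,L_2,\,[H],\,M,\,[3];\qquad 4:\ Q.$$
The list of context $5$ is empty.

Let $\Lambda$ be $20/\varepsilon^2$ times the total mass of the other types. Set $g_{M,3}=1/(f\Lambda)$, and $g_{M,k}=\varepsilon^2/(2\Lambda)$ for $k\ne3$. Choose every other $g_{ik}$ in $(0,2/(f\Lambda)]$, decreasing along the lists. In context $4$, type $Q$ has bonus $\varepsilon/(f\eta H)$. The average reward then has three parts:

- The *main reward*, earned by $M$ in context $3$, is at most $\rho$.
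- The *bonus* equals $\varepsilon\min(B_4,H\rho)/H$.
- All remaining rewards total at most $\varepsilon^2\rho$, since $f\ge1/5$.

Appendix B will add rare contexts and types that satisfy the condition on types in Lemma 1. Some of these, the *witness types*, have total mass $H+4$ and go at the head of list $3$. The other new types are listed only in the new contexts. Under the prescribed rule, each witness arm will be on with probability at most $\delta$, and the rare contexts will use at most $\rho/2$ pulls per step. The next lemma covers both versions of the instance.

Call an allocation *ambitious* if $B_3>H\rho$. A state is *jammed* if all arms of $L_1$ and $L_2$ are on. It is *calm* if each of these two types has at most $\rho$ arms on.

**Lemma 2.**

1. *Lemma 1 applies, and $\mathrm{LP}\le(1+2\varepsilon)\rho$. COcc has $B_1,B_2\ge2\rho$ and $(H+3)\rho\le B_3\le(H+4)\rho$.*
2. *$\mathrm{Best}\ge\varepsilon\rho$, and an allocation that is not ambitious has reward at most $2\varepsilon\rho$.*
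3. *Suppose that, from some almost surely finite time on, at most $(H-26)\rho$ witness arms are ever on at once. Then every ambitious allocation has reward at most $2\varepsilon^2\rho$.*
4. *Under COcc, a calm state is followed by a calm state with probability at least $1-e^{-\rho}$.*

*Proof.* (1) Under the prescribed rule, the expected on mass is at most $1/8$ for each $L_j$ and at most $\varepsilon/4$ for $M$. It is at most $1/2$ for $Q$, and at most $1/2$ for the witness types together. The expected on mass is therefore in $[2,9/4]$ for lists $1$ and $2$, and in $[H+3,H+4]$ for list $3$. The expected number of pulls is at most $\rho(H+9)/4+\rho/2<\rho B$. The bound on LP follows from the three parts of the reward.

(2) Taking $B_4=H\rho$ and all other budgets zero earns bonus $\varepsilon\rho$. If $B_3\le H\rho$, the filler $[H]$ prevents any pull of $M$. All arms of $M$ then eventually go on, and the main reward vanishes.

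(3) Feasibility gives $B_1+\dots+B_4\le\rho B/f\le(H+13)\rho$. An ambitious allocation therefore has $B_1+B_2+B_4<13\rho$, so its bonus is at most $\varepsilon^2\rho$.

From any state, suppose that contexts $1,2,1$ occur, and that in each context $j$ all off arms of $L_j$ go on. After the first step, $L_1$ has at least $13\rho-B_1\ge B_2$ arms on. It absorbs the whole budget in the second step, so all of $L_2$ goes on. In the third step $L_2$ absorbs the whole budget, so all of $L_1$ goes on. This event has positive probability, so a jam almost surely occurs after the time in the hypothesis.

Contexts $1$ and $2$ preserve a jam. So does context $3$: the witness types and $L_1,L_2$ together have at most $H\rho<B_3$ arms on, and all of them are pulled. During a jam, at least $(H+26)\rho>B_3$ on arms precede $M$. Hence the main reward vanishes.

(4) Only context $j$ can increase the number of on arms of $L_j$. In a calm state it pulls all of them. The new count is then binomial with mean at most $\rho/8$. It exceeds $\rho$ with probability at most $(e/8)^\rho\le e^{-\rho}$. ∎

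*Proof of Theorem 2.* Run COcc from the all-active state. If the state is calm and $M$ has at most $\rho$ arms on, then context $3$ pulls all of those arms. The binomial bound in Lemma 2(4) applies to $M$ as well, and each step can increase only one of the three counts. So both conditions hold for all $T$ steps with probability at least $1-Te^{-\rho}\ge1/2$. When they hold, the expected main reward of the step is $\rho$. Hence $\max\mathrm{Sim}_T\ge\rho/2$.

Under an allocation that is not ambitious, an arm of $M$ is off at step $t$ with probability $(1-f\varepsilon/(4\Lambda))^{t-1}$. For $T\ge T_0=20\Lambda/\varepsilon^2$, the average main reward is then at most $\varepsilon\rho$, and $\mathrm{Sim}_T\le3\varepsilon\rho$.

Any allocation satisfying the hypothesis of the theorem is therefore ambitious. There are no witness types, so Lemma 2 gives $\mathrm{Reward}\le2\varepsilon^2\rho\le2\varepsilon\cdot\mathrm{Best}$. ∎

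### 4.3 The Hardness of Finding the Optimal Budget Allocation

We now give the algorithm the whole instance. A *counter machine* is a finite directed graph with a start node and an accepting node. Each edge increments a counter, decrements a positive counter, or tests that a counter is zero. The input $n\ge1$ is placed in the first counter, and the other counters start at zero. The machine accepts $n$ if some legal path reaches the accepting node.

**Theorem 3.** *Given a counter machine $\mathcal C$, an input $n$ and $\varepsilon$, one can construct a base instance in time polynomial in $|\mathcal C|$, $n$ and $1/\varepsilon$. Its numbers of contexts and types depend only on $\mathcal C$, and its LP optimum is unique. For every initial state, $(1-\varepsilon)\rho\le\mathrm{OPT}\le(1+2\varepsilon)\rho$, and:*

1. *If $\mathcal C$ does not accept $n$, then for every $\rho$ we have $\mathrm{Best}\le2\varepsilon\rho$, and ambitious allocations earn at most $2\varepsilon^2\rho$.*
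2. *If $\mathcal C$ accepts $n$ in $\tau$ steps, then COcc earns at least $(1-\varepsilon)\rho$ for all $\rho\ge\rho_0$, where $\rho_0$ is polynomial in $|\mathcal C|$, $n$, $1/\varepsilon$ and $\tau$.*

The proof is in Appendix B. It extends the instance of Section 4.2 so that a jam can be cleared exactly when the random contexts spell out an accepting run.

**Corollary 2.**

1. *For some constant $a>0$, it is NP-hard to approximate $\mathrm{Best}$ within a factor $N^a$, or to find an allocation within that factor of $\mathrm{Best}$.*
2. *When the multiplicities of identical arms are written in binary, both tasks are PSPACE-hard for every constant factor.*
3. *For some fixed numbers of contexts and types, no algorithm can do any of the following on all base instances:*
   - *approximate $\liminf_\rho\mathrm{Best}/\rho$ within a given constant factor;*
   - *approximate the asymptotic ratio $\liminf_\rho\mathrm{Reward}(\mathrm{COcc})/\mathrm{OPT}$ within a given additive error below $1/2$;*
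   - *output a rational vector $\vec\beta$ with $\sum_k f_k\beta_k\le B$ such that $\lfloor\rho\vec\beta\rfloor$ is within a given constant factor of $\mathrm{Best}$ for all large $\rho$.*

*Proof.* For $\rho\ge\rho_0$, the values of Best in the two cases of Theorem 3 differ by a factor above $1/(3\varepsilon)$. By Lemma 2(2), an allocation earning more than $3\varepsilon\cdot\mathrm{Best}$ is ambitious exactly when $\mathcal C$ accepts. So either kind of approximation decides acceptance.

For (1), a counter machine of polynomial size can guess and check a satisfying assignment of a formula in polynomially many steps. Take $n=1$, take $1/\varepsilon$ to be the formula size, and take $\rho=\rho_0$. Then $N$ is polynomial in $1/\varepsilon$.

For (2), store the tape of a polynomial-space Turing machine in $0/1$ counters. Then $\tau$ is at most exponential, so $\rho_0$ has polynomially many bits.

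For (3), fix a machine whose set of accepted inputs is undecidable [Minsky, 1967], and take $\varepsilon$ small. The ratio of COcc to OPT is at most $2\varepsilon/(1-\varepsilon)$ in one case. In the other it is eventually at least $(1-\varepsilon)/(1+2\varepsilon)$. Finally, $\lfloor\rho\vec\beta\rfloor$ is ambitious for all large $\rho$ if $\beta_3>H$, and is never ambitious otherwise. ∎

**Remark (Scope).** Our instances use rewards for idle arms and very small probabilities. Those of Theorems 2 and 3 also use idle transitions that depend on the context. The general model allows all of these. We do not know whether similar bounds hold for the volunteer dynamics in the experiments of Tang et al. The bounds also concern their fixed index rule. On the instances of Theorem 3, simply pulling $M$ first is nearly optimal, so restricting to that rule is what makes these instances hard.

## Appendix A: Proof of Theorem 1

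**Outline.** We build an instance with adjustable payoffs $w$ and show that the LP bounds ignore them. We then show that the reward of allocation $\vec c$ is nearly $w_{\vec c}$, and correct the error exactly.

### The Instance

Put
$$\ell=KB,\quad \xi=\frac1{2\ell},\quad \alpha=\frac{\varepsilon}{4d},\quad \kappa=\frac{\alpha\xi^\ell}{2K},\quad \theta=\frac{\alpha\kappa}{d},\quad \sigma=\frac{\varepsilon}{2\ell}.$$

There are $\ell$ *blockers*. After every step, each is on independently with probability $\xi$. Blocker $j$ earns $\sigma/(2j+1)$ when it is on and pulled in a context $k<K$.

There is one *prize* for each $\vec c\in\mathcal D\cup\{\ast\}$, where $\ast=(\ell+1,\dots,\ell+1,0)$. A prize that is on and unpulled in a context $k<K$ goes off. In every other case its state is redrawn with probability $\kappa$, and a redrawn state is on with probability $\theta$. An on prize $\vec c$ earns $\sigma/(2c_k)$ when pulled in a context $k<K$, and $Kw_{\vec c}/\theta$ when idle in context $K$. Here $w\in[0,2]^{\mathcal D}$, and $w_\ast=2d-\sum_{\vec c\in\mathcal D}w_{\vec c}$.

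All other rewards are zero. The all-off state can follow any state, so the initial state does not matter.

Consider a prize, either in stationarity or in a feasible LP solution. Let $x$ be the probability that it is on. Let $z$ be the probability that it is on and unpulled in a context $k<K$. Balancing flows gives
$$\kappa(\theta-x)=(1-\kappa+\kappa\theta)\,z. \tag{1}$$
In particular $x\le\theta$. The expected number of on arms is thus at most $\ell\xi+(d+1)\theta\le1$.

### The LP Bounds and the Indices

By (1), pulling an on prize more often in a context $k<K$ can only increase $x$. Each arm's reward is therefore maximized by pulling it whenever it is on in such a context, and idling it when it is on in context $K$. This uses at most one pull per step. Every LP optimum thus pulls all on arms in the contexts $k<K$, and the index of such an arm is its pull reward. All other indices are zero. In context $k<K$, exactly the blockers $1,\dots,c_k-1$ outrank prize $\vec c$.

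For $\mathrm{LP}(\vec B)$, the same rule is optimal, except that no arm is pulled in a context with $B_k=0$. The equality constraints can be met by also pulling off arms. This changes no reward or transition, and on average at least $\ell$ arms are off. By (1), all prizes then have the same value of $x$, which depends only on $\vec B$. So $\mathrm{LP}(\vec B)$ depends on $w$ only through the total payoff, which is always $2d$. This proves item 2.

### The True Reward

Let $x_{\vec c}(\vec B)$ be the stationary probability that prize $\vec c$ is on under allocation $\vec B$. It does not depend on $w$. We claim that
$$\big|x_{\vec c}(\vec B)/\theta-\mathbb I\{\vec B=\vec c\}\big|\le\alpha. \tag{2}$$

Suppose $\vec B\ne\vec c$. Since $\sum_kB_k\le\ell$, some $k<K$ has $B_k<c_k$. With probability $\xi^\ell/K$, independently of the prizes' states, the context is $k$ and all blockers are on. Prize $\vec c$ is then not pulled. So $z\ge x\xi^\ell/K$, and (1) gives $x\le2K\kappa\theta/\xi^\ell=\alpha\theta$.

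Suppose $\vec B=\vec c$. If no other prize is on, at most $c_k-1$ on arms outrank prize $\vec c$, so it is pulled when on. Couple each prize with a copy that uses the same redraws but is never forced off. A prize is on only if its copy is. The copies are independent, and each is on with probability $\theta$. Hence $z\le d\theta^2$, and (1) gives $0\le\theta-x\le d\theta^2/\kappa=\alpha\theta$. This proves (2).

The pull rewards total at most $\ell\sigma=\varepsilon/2$ per step and do not depend on $w$. By (2),
$$\mathrm{Reward}(\vec B)=w_{\vec B}\,\mathbb I\{\vec B\in\mathcal D\}+e_{\vec B}(w),$$
where $|e_{\vec B}(w)|\le\varepsilon/2+2d\alpha=\varepsilon$ and
$$|e_{\vec B}(w)-e_{\vec B}(w')|\le2d\alpha\,\|w-w'\|_\infty=\tfrac\varepsilon2\|w-w'\|_\infty .$$

The map $w\mapsto(\varphi(\vec c)-e_{\vec c}(w))_{\vec c\in\mathcal D}$ is therefore a contraction of $[0,2]^{\mathcal D}$ into itself. Its fixed point defines $I_\varphi$ and gives item 1. The fixed points for $\varphi$ and $\varphi'$ differ by at most $2\|\varphi-\varphi'\|_\infty$, which gives item 3. ∎

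## Appendix B: Proof of Theorem 3

**Outline.** We translate the counter machine into a program whose only arithmetic operation measures how much a sum has decreased. We implement that operation by applying the same budget twice, so that the budget cancels. Marker populations record any step that is out of order or overflows. Only a correct accepting run leaves enough witness arms on to clear a jam.

### B.1 Register Programs

A *register program* has nonnegative integer registers and a set of *gates*. A gate $\gamma$ has a set $I_\gamma$ of input registers, an output register $Y_\gamma\notin I_\gamma$, and a private memory. The program is a directed graph whose nodes are instructions of the following kinds.

- **start** sets $U=u$ for some $0\le u\le\rho$, sets $E=\rho$ and $E'=n\rho$, and clears all other registers. It has no predecessor.
- **clear**$(X)$ sets $X=0$.
- **save**$(\gamma)$ stores the sum of $I_\gamma$ in the gate's memory and sets $Y_\gamma=0$.
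- **load**$(\gamma)$ sets $Y_\gamma$ to the stored sum minus the current sum of $I_\gamma$, or to $0$ if this is negative.
- **finish** has no successor.

An *execution* is a path from start. Write $X\ominus X'=\max(X-X',0)$. The following macros use fresh gates and fresh scratch registers $T,T_1,T_2$ at each occurrence. A gate is written $(I_\gamma,Y_\gamma)$.

- **move**$(I\to Y)$, with $\gamma=(I,Y)$: save$(\gamma)$; clear each register of $I$; load$(\gamma)$.
- **copy**$(X\to Y)$, with $\gamma=(\{X\},Y)$ and $\gamma'=(\{X\},T)$: save$(\gamma)$; save$(\gamma')$; clear$(X)$; load$(\gamma)$; load$(\gamma')$; move$(\{T\}\to X)$.
- $Y\leftarrow X_1+X_2$: copy$(X_1\to T_1)$; copy$(X_2\to T_2)$; move$(\{T_1,T_2\}\to Y)$.
- $Y\leftarrow X_1\ominus X_2$, with $\gamma=(\{T_1\},T_2)$: copy$(X_1\to T_1)$; save$(\gamma)$; copy$(X_2\to T_1)$; load$(\gamma)$; move$(\{T_2\}\to Y)$.

Along any execution, the saves and loads of each gate alternate, beginning with a save.

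Our program has a register for each counter of $\mathcal C$, the first being $C_1$. It also has registers $Z$, $S$ and $O$. After start it proceeds as follows.

1. Copy $U$ to $Z$.
2. Repeat any number of times: $C_1\leftarrow C_1+U$ and $S\leftarrow S+E$.
3. Set $Z\leftarrow Z\ominus(S\ominus E')$, and then $Z\leftarrow Z\ominus(E'\ominus S)$.
4. Follow any path in the graph of $\mathcal C$ from its start node to its accepting node.
   - For an increment of $C$, set $C\leftarrow C+U$.
   - For a decrement, set $Z\leftarrow Z\ominus(U\ominus C)$, and then $C\leftarrow C\ominus U$.
   - For a zero test, set $Z\leftarrow Z\ominus C$.
5. Repeat any number of times: $Z\leftarrow Z+Z$.
6. Move $Z$ to $O$, and finish.

**Lemma 3.** *If an execution finishes with $O>0$, then $\mathcal C$ accepts $n$. Conversely, suppose $\mathcal C$ accepts $n$ in $\tau\le\rho$ steps. Then for $u=1$, some execution of length $O(n+\tau+\log\rho)$ finishes with $O\ge30\rho$, and no input sum of a gate in it exceeds $(n+61)\rho$.*

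*Proof.* If $u=0$, then $Z$ stays $0$. Otherwise the counters are multiples of $u$, and $S-E'$ is a multiple of $\rho\ge u$. Step 3 therefore erases $Z$ unless step 2 ran exactly $n$ times. In step 4, an illegal decrement or zero test erases $Z$, and a legal one leaves it unchanged. This proves the first claim.

For the converse, follow the accepting run, and then double $Z$ until it first reaches $30\rho$. All counters stay at most $(n+1)\rho$, while $S\le n\rho$ and $Z<60\rho$. ∎

### B.2 Implementing the Program with Budgets

We extend the instance of Section 4.2. There is one new rare context for each instruction and one for each gate. We call these *machine contexts*. Let $1/\eta$ be an integer, and put $W=B/\eta+1$. Every allocation then gives each rare context a budget below $W\rho$.

We add the following *machine types*.

- There is one type for each register, whose value is its number of on arms. The masses of $U,E,E',O$ are $1,1,n,30$. Every other register has mass $W$.
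- Each gate $\gamma$ has a memory $F_\gamma$ of mass $W$.
- There is a flag $A_\iota$ for each instruction $\iota$, and one further flag $\Pi$. Each has mass $W$.
- There is a marker $V_\gamma$ for each gate, and one further marker $V_0$. Each has mass $30$.
- There is a type $G$.

The witness types are the markers, $O$ and $G$. Take $H$ to be at least $30$ times their number, and give $G$ the mass that makes their total $H+4$. Each witness type then has mass at least $30$.

The machine types change only as follows. To switch a type on or off means to do so for all its arms.

- Contexts $1,\dots,5$ switch every machine type off.
- Instruction context $\iota$ switches $A_\iota$ on and the other flags $A_{\iota'}$ off. It leaves $\Pi$ on exactly when $\iota$ is a save or a load, and $G$ on exactly when $\iota$ is finish. If $\iota$ is not start, unpulled arms of $V_0$ go off.
- In addition, clear$(X)$ switches $X$ off, save$(\gamma)$ switches $F_\gamma$ on, and load$(\gamma)$ switches $Y_\gamma$ on.
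- In addition, start switches on all markers, $E$ and $E'$. It sets each arm of $U$ on with probability $1/2$, and switches off all other registers and memories.
- Gate context $\gamma$ switches $\Pi$ and $G$ off. Unpulled arms of $I_\gamma$, $V_\gamma$, $F_\gamma$ and $Y_\gamma$ go off.

The list of start is empty. With $J=n+91$, the other lists are
$$\begin{aligned}
\text{instruction }\iota:&\quad \{A_{\iota'}:\iota'\text{ is not a predecessor of }\iota\},\ \Pi,\ V_0,\ [J];\\
\text{gate }\gamma:&\quad \{A_\iota:\iota\text{ is neither save}(\gamma)\text{ nor load}(\gamma)\},\ I_\gamma,\ V_\gamma,\ F_\gamma,\ Y_\gamma,\ [J].
\end{aligned}$$

We check the assumptions made in Section 4.2. Every machine type is reset by context $1$ and is switched on with positive probability by some context. So Lemma 1's condition on types holds. A machine arm can be on only after a machine context, an event of probability at most $\delta$.

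Let $t$ be the number of machine types, and take $\eta$ small enough that $W$ is their largest mass. Under the prescribed rule, the rare contexts use at most $\rho\,\delta(J+\delta tW)$ pulls per step. Since $\delta=(K-4)\eta$ and $W\le2B/\eta$, a polynomially small $\eta$ makes this at most $\rho/2$. It also meets the required bound on $\delta$. We choose $\Lambda$ last, as before.

Lemma 2 now applies. By Lemma 1, COcc gives at least $J\rho$ to every machine context other than start.

**Lemma 4.** *Fix any allocation. Suppose that, at some time after one of the contexts $1,\dots,5$ has occurred, every witness type has an on arm. Then $\mathcal C$ accepts $n$.*

*Proof.* Only start switches markers on, and contexts $1,\dots,5$ switch them off. So start has occurred, and only machine contexts have occurred since its last occurrence. Throughout this period every marker has kept an on arm.

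*The order is correct.* In this period each flag is entirely on or entirely off. An on flag in the current list would exhaust the budget and erase the marker behind it. So this never happened, and we conclude three things:

- Each instruction followed one of its predecessors.
- Each gate context $\gamma$ occurred while the latest instruction was save$(\gamma)$ or load$(\gamma)$.
- Because of $\Pi$, each save or load was followed by its gate context before the next instruction.

Since $G$ is on, the last context was finish. The instructions therefore form an execution that ends in finish.

*The values are correct.* The inputs of a gate precede its marker. They were therefore always pulled in full, and the gate left them unchanged. Repeating a gate context immediately changes nothing, since all surviving arms fit within its budget.

Let $b$ be the budget of gate $\gamma$. Consider its context after save$(\gamma)$. Let $x$ be the input sum, and let $v$ be the number of marker arms that survive. The memory was entirely on and $W\rho>b$. So the gate leaves
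$$F_\gamma=b-x-v,\qquad Y_\gamma=0 .$$
Neither $F_\gamma$ nor $V_\gamma$ changes before the matching load. Let $x'$ be the input sum at that load. The number of pulls left for $Y_\gamma$ is
$$\max\big(b-x'-v-(b-x-v),\,0\big)=x\ominus x' .$$
As $Y_\gamma$ was entirely on, it receives this value, whatever $b$ is, unless the value exceeds its number of arms.

That cannot happen for a register of mass $W$. It cannot happen for $U$, $E$ or $E'$ either, since they are only rewritten with their own values. Truncating $O$ preserves whether it is positive. The execution is thus computed correctly and has $O>0$, so Lemma 3 applies. ∎

### B.3 The Two Cases

**The machine does not accept.** One of the contexts $1,\dots,5$ occurs almost surely. From then on, by Lemma 4, some witness type is entirely off at every step. So at most $(H+4-30)\rho=(H-26)\rho$ witness arms are on. Parts 2 and 3 of Lemma 2 give case 1 of the theorem.

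**The machine accepts.** Run COcc with $\rho\ge\tau$, from any state. Suppose the contexts follow the execution of Lemma 3, with each save or load followed once by its gate context, and that context $3$ comes next. Suppose also that start produces $u=1$. This takes $s=O(n+\tau+\log\rho)$ steps and has probability at least $\eta^s2^{-\rho}$.

Along this sequence no listed flag is ever on. Every input sum is at most $(J-30)\rho$, so all markers stay entirely on. The calculation in Lemma 4 applies, and at the end $O$ and $G$ are entirely on too. In the final context $3$, the $(H+4)\rho\ge B_3$ witness arms take the whole budget. All arms of $L_1$ and $L_2$ go off, and the state is calm.

The long-run reward from any initial state is the reward under some stationary distribution. Fix one, and let $p$ be the probability that the state is not calm. Comparing times $0$ and $s$ and using Lemma 2(4),
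$$p\le se^{-\rho}+p\,(1-\eta^s2^{-\rho}),\qquad\text{so}\qquad p\le s\,\eta^{-s}(2/e)^\rho .$$
This is at most $\varepsilon/4$ once $\rho$ exceeds a polynomial in $|\mathcal C|$, $n$, $1/\varepsilon$ and $\tau$.

Call a state *open* if it is calm and all machine types are off. This has probability at least $1-\varepsilon/4-\delta$. In an open state, context $3$ leaves at least $\rho$ pulls for $M$.

In stationarity, the expected number of arms of $M$ pulled in context $3$ equals the expected number that go on there. The latter is at most $\varepsilon\rho/4$. So the probability that the state is open and $M$ has at least $\rho$ arms on is at most $\varepsilon/4$. With probability at least $1-\varepsilon/2-\delta\ge1-\varepsilon$, context $3$ therefore treats every arm of $M$ as prescribed. The main reward is at least $(1-\varepsilon)\rho$, which proves case 2.

**The unrestricted optimum.** In either case, set $B_3=\rho$ and pull only on arms of $M$. The same flow argument gives main reward at least $(1-\varepsilon/4)\rho$. Together with Lemma 2(1), this gives the stated bounds on OPT. ∎
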